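\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gz}{\mathcal{G}_0}
\newcommand{\graphs}{\mathbb{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\VAR}{\operatorname{VAR}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
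\newcommand{\ol}{o(\lambda_n^{1/2})}

\begin{document}

\begin{frontmatter}

\title{Learning Bayesian Networks from Self-Masked Data with the Coherent
Node-Average Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Node-Average Likelihood (NAL) scores a Bayesian network (BN) on incomplete
data without imputation. Balov \cite{balov}, for discrete BNs, and Bodewes and
Scutari \cite{bs}, for conditional Gaussian BNs, proved that it is consistent if
values are missing completely at random and the penalty per observation vanishes
more slowly than $n^{-1/2}$. They also showed that the BIC penalty is too small.

Here we relax both restrictions, by making all the nodes share one vector of
estimated moments. The resulting score is decomposable and score equivalent. For
conditional Gaussian BNs it is consistent with exactly the penalties that work
for complete data, and it is strongly consistent with the BIC penalty. After a
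calibration that consists of small convex problems, this remains true for data
missing not at random in which every variable masks itself through an unknown
function of its own value. No completeness or genericity condition is needed,
and the result covers BNs whose distribution cannot be identified from the
observed data. In contrast, NAL can fail under arbitrarily weak self-masking for
every vanishing penalty.
\end{abstract}

\end{frontmatter}

\section{Background and Notation}
\label{sec:intro}

A Bayesian network (BN) \cite{lauritzen} describes a random vector
$\X=(X_1,\dots,X_N)$ through a directed acyclic graph (DAG) $\G$ and a density
\begin{equation}
  p(x)=\prod_{i=1}^N p\left(x_i\mid x_{\Pa(i)},\Theta_i\right),
  \label{eq:fact}
\end{equation}
where $\Pa(i)$ is the set of parents of node $i$. We call $\{i\}\cup\Pa(i)$ the
\emph{family} of $i$, and write $X_B$ for the variables indexed by a set $B$.
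A distribution is \emph{Markov} to $\G$ if every d-separation in $\G$ is a
conditional independence, and \emph{faithful} to $\G$ if the converse holds too.
The DAGs with the same d-separations as $\G$ form its equivalence class $[\G]$.

We work with \emph{conditional Gaussian BNs} (CGBNs). Their nodes are divided
into a set $\Delta$ of discrete nodes, with $X_i\in\{0,\dots,L_i-1\}$ and
$L_i\geqslant2$, and a set $\Gamma$ of continuous nodes. A DAG is
\emph{admissible} if no arc points from $\Gamma$ to $\Delta$. Its model $\M(\G)$
consists of the distributions \eqref{eq:fact} in which:
\begin{itemize}
  \item each discrete node has a strictly positive conditional probability
    table;
  \item each continuous node follows a Gaussian linear regression on its
    continuous parents, with a separate intercept, slopes and positive variance
    for each configuration of its discrete parents.
\end{itemize}
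Discrete BNs and Gaussian BNs (GBNs) are the cases $\Gamma=\varnothing$ and
$\Delta=\varnothing$.

We say that a distribution is \emph{CG} if $X_\Delta$ has strictly positive
probabilities and $X_\Gamma$ is a non-singular Gaussian given each value of
$X_\Delta$. An admissible DAG has a topological order in which $\Delta$ comes
first. Under a CG distribution, the law of a node given all its predecessors in
this order has one of the two forms above. Therefore
\begin{equation}
  Q\in\M(\G)\quad\Longleftrightarrow\quad
  Q\text{ is CG and Markov to }\G.
  \label{eq:markov}
\end{equation}

Structure learning is the problem of selecting a DAG from a set $\graphs$ of
admissible candidates, given a data set $\D$ of $n$ independent and identically
distributed records. The set $\graphs$ is arbitrary; it may, for instance, bound
the number of parents. We denote by $P$ the true distribution of $\X$, and we
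keep $P$, $\graphs$ and the missingness mechanism fixed as $n\to\infty$.

When records have missing values, the Node-Average Likelihood (NAL) of Balov
\cite{balov} allows complete-data search algorithms to be used unchanged. The
main theorem of Bodewes and Scutari \cite[Theorem~1]{bs} gives its consistency
under regularity conditions that they verify for CGBNs. It assumes that values
are missing completely at random, and it needs a much heavier penalty than
complete data do.

We introduce a variant, the \emph{coherent} NAL (CNAL), that is consistent for
CGBNs with the complete-data penalties and under a non-parametric class of
non-ignorable mechanisms. Section~\ref{sec:complete} writes the complete-data
score as a function of moments. Section~\ref{sec:incomplete} discusses earlier
work on incomplete data and defines CNAL. Section~\ref{sec:theorems} treats
identifiability and consistency, and proves the main result,
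Theorem~\ref{thm:main}. Section~\ref{sec:comparison} shows that neither NAL nor
methods that ignore the mechanism have the same guarantee. The remaining proofs
are in \ref{sec:proofs}.

\section{Structure Learning from Complete Data}
\label{sec:complete}

The standard score for complete data is the maximised average log-likelihood of
$\G$ minus $\lambda_nh(\G)$, where $\lambda_n>0$ and
$h:\graphs\to\mathbb{R}$ measures complexity. BIC \cite{schwarz} takes
$\lambda_n=\log(n)/(2n)$ and $h(\G)=|\Theta|$, the number of free parameters.
Let
\begin{equation*}
  \I(Q)=\{\G\in\graphs:Q\in\M(\G)\},\qquad
  \graphs_0=\operatorname*{argmin}_{\G\in\I(P)}h(\G).
\end{equation*}
Thus $\graphs_0$ contains the simplest candidates that represent $P$. Under
faithfulness and for $h=|\Theta|$, these are the candidates equivalent to the
true DAG (see Corollary~\ref{cor:bic}). A score is \emph{consistent} if the
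probability that all its maximisers lie in $\graphs_0$ tends to one. It is
\emph{strongly consistent} if this happens almost surely for all large $n$.
For complete data, consistency holds when $\lambda_n\to0$ and
$n\lambda_n\to\infty$ \cite{haughton,bs}.

We will need the likelihood in terms of sufficient statistics that have no
redundancy. A \emph{monomial} is a function
$\varphi(x)=\ind[x_A=a]\,g(x_\Gamma)$ in which $A\subseteq\Delta$, no coordinate
of $a$ is zero, and $g$ is $1$, $x_u$ or $x_ux_v$ for some $u,v\in\Gamma$
(possibly equal). Its \emph{support} is the set of variables it involves. Let
$\Phi$ be the set of monomials whose support lies in a family of some
$\G\in\graphs$.

Monomials are linearly independent. Since
$\ind[x_i=0]=1-\sum_{k\geqslant1}\ind[x_i=k]$, each local log-density is a linear
combination of the monomials supported in its family. Any \emph{moment vector}
$m\in\mathbb{R}^\Phi$ extends uniquely to a linear functional on the span of
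$\Phi$, so we can define
\begin{equation}
  \ell(\G;m)=\sum_{i=1}^N\sup_{\Theta_i}
    m\left(\log p(x_i\mid x_{\Pa(i)},\Theta_i)\right)
  =\sup_{Q\in\M(\G)}m(\log q),
  \label{eq:ell}
\end{equation}
where $q$ is the density of $Q$. If $m$ holds the sample means of complete data,
this is the maximised average log-likelihood. However, $m$ need not be the moment
vector of any distribution. For every $m$, the first form in \eqref{eq:ell} shows
that $\ell$ is decomposable. The second, together with \eqref{eq:markov}, shows
that $\ell$ takes the same value on equivalent DAGs.

The terms in \eqref{eq:ell} have the usual closed forms. For a discrete node, put
$m_{jk}=m(\ind[x_{\Pa(i)}=j,\,x_i=k])$. For a continuous node, put
$y=(1,x_{\Pa(i)\cap\Gamma},x_i)^T$ and
$W_j=m(\ind[x_{\Pa(i)\cap\Delta}=j]\,yy^T)$. If all $m_{jk}$ are positive, or all
$W_j$ are positive definite, the supremum is attained and equals, respectively,
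\begin{equation}
  \sum_{j,k}m_{jk}\log\frac{m_{jk}}{\sum_{k'}m_{jk'}}
  \qquad\text{or}\qquad
  -\frac12\sum_jm_j\log\left(2\pi e\,s_j^2\right).
  \label{eq:closed}
\end{equation}
Here $m_j$ is the top-left entry of $W_j$, and $1/(m_js_j^2)$ is the bottom-right
entry of $W_j^{-1}$.

We call $m$ \emph{regular} if these positivity conditions hold for all families.
The regular vectors form an open set on which each $\ell(\G;\cdot)$ is smooth.
This set contains $m_Q=(\E_Q\varphi)_{\varphi\in\Phi}$ for every CG distribution
$Q$, and
\begin{equation}
  \ell(\G;m_Q)=\E_Q[\log q]-\min_{R\in\M(\G)}\KL(Q\,\|\,R).
  \label{eq:kl}
\end{equation}
The minimum is attained, so it is zero if and only if $\G\in\I(Q)$.

\section{Structure Learning from Incomplete Data}
\label{sec:incomplete}

Let $Z_i$ be the indicator that $X_i$ is recorded, and write $Z_B=1$ when all of
$X_B$ is. A set $B$ is \emph{observable} if $\Prob(Z_B=1)>0$. Data are missing
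completely at random (MCAR) if $\Z\indep\X$, missing at random (MAR) if the
probability of each pattern depends only on the values that it reveals, and
missing not at random otherwise \cite{little}. We are mainly interested in the
following class, which contains MCAR and many mechanisms of the third kind.

\begin{definition}
A mechanism is \emph{separable} if there are constants $c_B\geqslant0$ and
measurable functions $\pi_i$ with values in $[0,1]$ such that
\begin{equation}
  \Prob(Z_B=1\mid\X)=c_B\prod_{i\in B}\pi_i(X_i)
  \qquad\text{for all }B\subseteq\{1,\dots,N\}.
  \label{eq:sep}
\end{equation}
\end{definition}

MCAR is the case of constant $\pi_i$. In \emph{self-masking}, each value is
withheld independently, with a probability that depends on the value itself; this
is the case $c_B=1$. Self-masking followed by an arbitrary MCAR mask is also
separable. We never assume that the $c_B$ or the $\pi_i$ are known. For a
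continuous node, $\pi_i$ may be discontinuous and may vanish, as it does below a
detection limit.

NAL computes the term of each node from the records in which its whole family is
observed. Under MCAR it is consistent if $\lambda_n\to0$ and
$\sqrt n\lambda_n\to\infty$, and it is in general inconsistent if
$\sqrt n\lambda_n$ is bounded \cite{balov,bs}. This excludes BIC.

Among other score-based methods, Structural EM \cite{friedman} optimises the
observed-data likelihood and relies on MAR. Liu and Constantinou \cite{liu}
compare neighbouring DAGs on a common, possibly reweighted, subset of the
records. They exclude self-masking, and their comparisons can cycle because they
do not come from a single score. Chen and Shpitser \cite{chen} prove the
consistency of a reweighted BIC. They need the weights to be estimated
consistently, and for weights estimated at the parametric rate their theorem
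again requires $\sqrt n\lambda_n\to\infty$.

More is known about self-masking outside score-based learning. Constraint-based
algorithms can delete incomplete records test by test \cite{strobl,tu}, and Qiao
et al.\ \cite{qiao} showed that self-masking does not alter the independences
being tested. It is therefore known that the structure survives self-masking when
enough variables are observed together. Li et al.\ \cite{li} identify the full
distribution under a completeness condition, and Bhattacharyya et al.\
\cite{bhattacharyya} estimate a Gaussian distribution when the censoring sets are
known. We are not aware of a decomposable score that has been proved consistent
under unknown self-masking.

The heavy penalty of NAL has a simple cause. The same monomial is averaged over
different records in different families, so first-order sampling errors do not
cancel when two correct DAGs are compared. We estimate each monomial once.

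\begin{definition}
Given an estimate $\wh m\in\mathbb{R}^\Phi$, the \emph{CNAL score} is
\begin{equation*}
  S(\G\mid\D)=\ell(\G;\wh m)-\lambda_nh(\G),
\end{equation*}
except that $S(\G\mid\D)=-\infty$ if the supremum in \eqref{eq:ell} is infinite.
\end{definition}

By Section~\ref{sec:complete}, CNAL is decomposable and score equivalent in every
sample, provided that $h$ is. We use two estimates $\wh m$. If one of the
operations below is undefined in a sample, $\wh m$ is given an arbitrary fixed
value; the proofs show that this has no effect in the limit.

\paragraph{Available-case moments}
Let $O\subseteq\Delta$ be a possibly empty set of variables that are always
observed. For each configuration $o$ of $X_O$, average $\varphi$ over the records
in which $X_O=o$ and the support of $\varphi$ is observed. Then let
$\wh m(\varphi)$ be the mean of these averages, weighted by the sample
frequencies of $o$. When $O=\varnothing$, the term of each node uses only the
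columns of its family, as in NAL. Such estimates are classical \cite{little}.
Related ones have been used for the parameters of discrete BNs \cite{broeck} and
for scoring linear structural equation models \cite{loh}.

\paragraph{Calibrated moments}
Under self-masking, available-case moments are biased, and we correct them in
four steps. Let $C$ be the set of discrete nodes that have a continuous child in
some $\G\in\graphs$. Choose a collection $\BB$ of subsets of $\Delta$ that is
closed under taking subsets, and that contains $C$ and every family of a discrete
node in $\graphs$.

If $P$ belongs to a candidate model, the law of $X_\Gamma$ given $X_\Delta$ is
$N(\mu(j),\Sigma(j))$, where $j$ is the value of $X_C$. Within this law, and
omitting $j$, let $\sigma_u^2$ and $\rho_{uv}$ be the variances and correlations.
Let $\alpha_{v|u}$ and $\beta_{v|u}$ be the intercept and slope of the regression
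of $X_v$ on $X_u$, and put
\begin{equation*}
  \eta_u=\left(\frac{\mu_u}{\sigma_u^2},\frac1{\sigma_u^2}\right),\qquad
  \kappa_{uv}=\frac{\rho_{uv}}{\sigma_u\sigma_v(1-\rho_{uv}^2)}\quad(u\neq v).
\end{equation*}
Since $\beta_{u|v}=\rho_{uv}\sigma_u/\sigma_v$ and
$\mu_u=\alpha_{u|v}+\beta_{u|v}\mu_v$, whenever $\kappa_{uv}\neq0$ we have
\begin{equation}
  \mu_u=\frac{\alpha_{u|v}+\beta_{u|v}\alpha_{v|u}}{1-\beta_{u|v}\beta_{v|u}},
  \qquad
  \sigma_u^2=\frac{\beta_{u|v}}{\kappa_{uv}(1-\beta_{u|v}\beta_{v|u})}.
  \label{eq:anchor}
\end{equation}
The map $\rho\mapsto\rho/(1-\rho^2)$ on $(-1,1)$ has the smooth inverse
$\psi(t)=2t/(1+\sqrt{1+4t^2})$, so for all $u\neq v$
\begin{equation}
  \Sigma_{uv}=\sigma_u\sigma_v\,\psi(\kappa_{uv}\sigma_u\sigma_v).
  \label{eq:cov}
\end{equation}

\emph{Step 1: weights for the discrete nodes.}
For $B\in\BB$, let $\wh f_B$ be the frequency table of $X_B$ among the records
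with $Z_B=1$, and let $\wh f_\varnothing=1$. For $i\in\Delta$, let $\wh M_i$ be
the linear map that sends $w\in\mathbb{R}^{L_i}$ to the vector with entries
\begin{equation}
  \sum_{x_i}\wh f_B(x_B)w(x_i)
  -\wh f_{B\setminus i}(x_{B\setminus i})\sum_{x'_B}\wh f_B(x'_B)w(x'_i),
  \label{eq:M}
\end{equation}
one for each $B\in\BB$ containing $i$ and each $x_{B\setminus i}$. Solve the
quadratic programme
\begin{equation}
  \wh w_i=\operatorname*{argmin}_{w\geqslant1}
    \left\{\|\wh M_iw\|^2+\lambda_n\|w\|^2\right\},
  \label{eq:qp}
\end{equation}
where the constraint is coordinatewise and the norms are Euclidean.

\emph{Step 2: logistic fits for the continuous nodes.}
Split $\D$ into $\lfloor n/2\rfloor$ disjoint pairs of consecutive records. Given
a statistic $T$ defined on some of the pairs, its \emph{fit} is the $\theta$ that
minimises $\sum\log(1+e^{-\theta^TT})$ over those pairs. We compute two kinds of
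fit.
\begin{itemize}
\item[(a)] Fix $j$ and distinct $u,v\in\Gamma$. Use the pairs whose first record
  shows $X_C=j$, a value $x$ of $X_u$ and a value $y$ of $X_v$, and whose second
  record shows $X_C=j$ and a value $x'$ of $X_u$, whether or not it shows $X_v$.
  Let $\wh\theta_{v|u}(j)$ be the fit of
  \begin{equation*}
    T=(x-x')\left(y,\,-1,\,-\tfrac12(x+x')\right).
  \end{equation*}
  Let $\wh\kappa_{uv}(j)$ be the mean of the first coordinates of
  $\wh\theta_{v|u}(j)$ and $\wh\theta_{u|v}(j)$.
\item[(b)] Fix $u\in\Gamma$ and $j\neq0$, where $0$ is the all-zero
  configuration. Use the pairs whose first record shows $X_C=j$ and a value $x$
  of $X_u$, and whose second record shows $X_C=0$ and a value $x'$ of $X_u$. Let
  $\wh\delta_u(j)$ be the fit of $T=(x-x')(1,-\tfrac12(x+x'))$. Put
  $\wh\delta_u(0)=0$.
\end{itemize}

\emph{Step 3: Gaussian parameters.}
Fix $u\in\Gamma$. If some $\wh\kappa_{uv}(j)^2$ exceeds $\lambda_n$, take a pair
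$(v,j_*)$ for which it is largest. Estimate $(\alpha_{v|u},\beta_{v|u})$ by the
last two coordinates of $\wh\theta_{v|u}(j_*)/\wh\kappa_{uv}(j_*)$, and likewise
with $u$ and $v$ exchanged. Obtain $\wh\eta_u(j_*)$ from \eqref{eq:anchor}, and
set
\begin{equation}
  \wh\eta_u(j)=\wh\eta_u(j_*)+\wh\delta_u(j)-\wh\delta_u(j_*).
  \label{eq:eta1}
\end{equation}
Otherwise, writing $\wh\delta_{u,2}$ for the second coordinate of $\wh\delta_u$,
set
\begin{equation}
  \wh\eta_u(j)=\wh\delta_u(j)+\Bigl(0,\;1-\min_{j'}\wh\delta_{u,2}(j')\Bigr).
  \label{eq:eta2}
\end{equation}
Convert the $\wh\eta_u(j)$ into means $\wh\mu_u(j)$ and variances
$\wh\Sigma_{uu}(j)$. Complete $\wh\Sigma(j)$ by substituting these variances and
$\wh\kappa_{uv}(j)$ in \eqref{eq:cov}.

\emph{Step 4: moments.}
For $B\in\BB$, let $\wh q_B$ be the probability table proportional to
$\wh f_B(x_B)\prod_{i\in B}\wh w_i(x_i)$. A monomial $\ind[x_A=a]\,g$ in $\Phi$
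has $A\in\BB$, and it has $A\subseteq C$ if $g\neq1$. Set
\begin{equation}
\begin{aligned}
  \wh m(\ind[x_A=a])&=\wh q_A(a),\\
  \wh m(\ind[x_A=a]\,x_u)&=\sum_{j:\,j_A=a}\wh q_C(j)\,\wh\mu_u(j),\\
  \wh m(\ind[x_A=a]\,x_ux_v)&=\sum_{j:\,j_A=a}\wh q_C(j)
    \left(\wh\Sigma_{uv}(j)+\wh\mu_u(j)\wh\mu_v(j)\right).
\end{aligned}
\label{eq:moments}
\end{equation}

The four steps are carried out once, before the search. They take one quadratic
programme in $L_i$ unknowns for each discrete node, and $O(|\Gamma|^2)$ logistic
fits in at most three unknowns for each configuration of $C$.

Both main ingredients have precedents. The equations $\wh M_iw=0$ are a form of
the instrumental calibration equations for non-ignorable non-response
\cite{dhault,kott}. Step 2 combines the observation of Tang, Little and
Raghunathan \cite{tang}, that self-masking of a response preserves the law of the
covariates given the response, with pairwise conditional likelihood
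\cite{kalbfleisch,liang}. Those works estimate identified parameters. We must
also handle the cases in which the calibration equations have many solutions, or
in which \eqref{eq:anchor} cannot be used.

\section{Properties of the Coherent Node-Average Likelihood}
\label{sec:theorems}

We first describe a set of distributions that are as good as $P$ for the purpose
of structure learning. We then show that the calibrated moments approach this set
fast enough for the complete-data penalties to work.

\subsection{Identifiability}
\label{sec:identifiability}

Under self-masking, $P$ itself need not be identifiable. Suppose that a discrete
node $i$ has no children, and has more levels than its parents have
configurations. The linear equations $\E[r(X_i)\mid X_{\Pa(i)}]=1$ then have
solutions $r\neq1$ arbitrarily close to $1$. If $\pi_i<1$, we may multiply the
probability table of $X_i$ by $r$ and divide $\pi_i$ by $r$ without changing the
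law of the observed data. This happens for all values of the parameters. We
therefore do not try to recover the likelihood under $P$.

Call $u\in\Gamma$ \emph{isolated} if $\rho_{uv}(j)=0$ for all $v\neq u$ and all
$j$, that is, if $X_u\indep X_{\Gamma\setminus u}\mid X_\Delta$.

\begin{definition}
\label{def:surrogate}
A CG distribution $Q$ is a \emph{surrogate} of $P$ if:
\begin{enumerate}
  \item $q(x_\Delta)=p(x_\Delta)\prod_{i\in\Delta}r_i(x_i)$, where $r_i>0$ and
    $\E_P[r_i(X_i)\mid X_{\Delta\setminus i}]=1$;
  \item the law of $X_\Gamma$ given $X_\Delta$ has the same correlations
    $\rho_{uv}(j)$ and the same $\eta_u(j)$ under $Q$ as under $P$, except that
    for each isolated $u$ a vector not depending on $j$ may be added to
    $\eta_u(j)$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:surrogate}
Let $\I(P)\neq\varnothing$, and let $Q$ be a surrogate of $P$. Then:
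\begin{enumerate}
  \item $q(x_B)=p(x_B)\prod_{i\in B}r_i(x_i)$ for every $B\subseteq\Delta$;
  \item $\I(Q)=\I(P)$;
  \item $\I(P)$ is the set of maximisers of $\ell(\cdot\,;m_Q)$ over $\graphs$.
\end{enumerate}
\end{proposition}

Hence the moments of any one surrogate determine $\graphs_0$, although different
surrogates can give different values to the score.

\subsection{Consistency}
\label{sec:consistency}

\subsubsection{Regularity Conditions}

Our first condition concerns the BN. The other two are alternatives, one for each
estimate of the moments.
\begin{itemize}
\item[(R1)] $P\in\M(\Gz)$ for some $\Gz\in\graphs$.
\item[(R2)] $\Z\indep\X\mid X_O$, and $\Prob(Z_F=1\mid X_O=o)>0$ for every $o$
  and every family $F$ of a DAG in $\graphs$.
\item[(R3)] The mechanism is separable, and $\pi_i>0$ for $i\in\Delta$. All sets
  in $\BB$, and all sets $C\cup\{u,v\}$ with $u,v\in\Gamma$ (possibly equal), are
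  observable. For each discrete node with at least three levels, $\BB$ contains
  the set formed by that node and its Markov blanket in the subgraph of $\Gz$
  induced by $\Delta$.
\end{itemize}

With $O=\varnothing$, (R2) says that the data are MCAR and that each family is
observable, which NAL needs in order to be defined.

If complete records have positive probability, the last two requirements of (R3)
hold with $\BB$ equal to all subsets of $\Delta$. NAL needs complete records as
soon as $\graphs$ contains a complete DAG, so in that setting (R3) is strictly
weaker than the MCAR assumption of \cite{bs}. Often much less has to be observed.
For GBNs it is enough that each pair of variables is observable, even if no
record contains three values. For binary BNs it is enough that each family is
observable. For other discrete BNs the blankets need not be known: it suffices to
add to $\BB$ all sets of at most $b+1$ nodes, where $b$ bounds their size.

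\subsubsection{Consistency Results}

In this section $\lambda_n\to0$ and $n\lambda_n\to\infty$, unless stated
otherwise. We treat two modes of convergence together. In general, limits and
$o(\cdot)$ are in probability, and ``eventually'' means with probability tending
to one. If $n\lambda_n/\log\log n\to\infty$, limits and $o(\cdot)$ are almost
sure, and ``eventually'' means almost surely for all large $n$. The convergence
arguments use one probabilistic fact. For an average $\bar\xi$ of $n$, or
$\lfloor n/2\rfloor$, independent copies of a square-integrable variable $\xi$,
\begin{equation}
  \bar\xi-\E\xi=\ol.
  \label{eq:rate}
\end{equation}
This is Chebyshev's inequality in the first mode, and the law of the iterated
logarithm \cite{hartman} in the second. Functions that are Lipschitz near the
limit preserve this rate.

Lemma~\ref{lem:quadratic} shows that sharing one moment vector removes the
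first-order error between correct DAGs. It is a deterministic version of the
quadratic expansion behind the consistency of BIC \cite{haughton}. We need it to
be uniform in $Q$, because our surrogate will depend on the sample.

\begin{lemma}
\label{lem:quadratic}
Let $Q_*$ be CG. There are constants $\gamma,K>0$ and a closed ball $U$ of
regular vectors, of positive radius and centred at $m_{Q_*}$, such that for all
$m\in U$:
\begin{enumerate}
  \item if $\G_1\in\I(Q_*)$ and $\G_2\in\graphs\setminus\I(Q_*)$, then
    $\ell(\G_1;m)-\ell(\G_2;m)\geqslant\gamma$;
  \item if $Q$ is CG, $m_Q\in U$ and $\G_1,\G_2\in\I(Q)$, then
    \begin{equation*}
      |\ell(\G_1;m)-\ell(\G_2;m)|\leqslant K\|m-m_Q\|^2.
    \end{equation*}
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:weights} concerns Step 1. Let $V_i$ be the linear space of the
vectors $w\in\mathbb{R}^{L_i}$ for which
$\E[w(X_i)\pi_i(X_i)\mid X_{\Delta\setminus i}]$ is constant. The weights need
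not converge to a multiple of $1/\pi_i$. What matters is their distance from
$V_i$.

\begin{lemma}
\label{lem:weights}
Assume (R1) and (R3). For each $i\in\Delta$ there are a fixed $w_i^*\in V_i$ with
$w_i^*\geqslant1$, and random vectors $\bar w_i\in V_i$, such that
$\bar w_i\to w_i^*$ and $\wh w_i-\bar w_i=\ol$.
\end{lemma}

Lemma~\ref{lem:swap} identifies the limits of the fits in Step 2, which do not
involve the mechanism. Lemma~\ref{lem:gauss} carries them through Step 3.

\begin{lemma}
\label{lem:swap}
Assume (R1) and (R3). The fits in Step 2 eventually exist and are unique, and
\begin{align*}
  \wh\theta_{v|u}(j)&=\kappa_{uv}(j)\left(1,\alpha_{v|u}(j),\beta_{v|u}(j)\right)+\ol,\\
  \wh\delta_u(j)&=\eta_u(j)-\eta_u(0)+\ol.
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:gauss}
Assume (R1) and (R3). There are fixed non-singular laws
$N(\wt\mu(j),\wt\Sigma(j))$ that satisfy Definition~\ref{def:surrogate}(ii) and
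for which $\wh\mu(j)-\wt\mu(j)$ and $\wh\Sigma(j)-\wt\Sigma(j)$ are $\ol$.
\end{lemma}

We can now state the main result. For CGBNs, it replaces the condition
$\sqrt n\lambda_n\to\infty$ of Bodewes and Scutari with $n\lambda_n\to\infty$,
it replaces MCAR with separability, and it adds almost sure convergence.

\begin{theorem}[cf.\ Theorem 1 in \cite{bs}]
\label{thm:main}
Assume (R1), and let $\lambda_n\to0$ and $n\lambda_n\to\infty$.
\begin{enumerate}
  \item Under (R2), CNAL with available-case moments is consistent.
  \item Under (R3), CNAL with calibrated moments is consistent.
  \item In both cases, CNAL is strongly consistent if
    $n\lambda_n/\log\log n\to\infty$.
\end{enumerate}
Conversely, if $\lambda_n\not\to0$ or $n\lambda_n\not\to\infty$, there is a BN
with complete data for which neither version is consistent with $h=|\Theta|$.
\end{theorem}

\begin{proof}
We claim that in both cases there are a fixed CG distribution $Q_*$ and random CG
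distributions $Q_n$, eventually defined, such that
\begin{equation}
  \I(Q_n)=\I(Q_*)=\I(P),\qquad m_{Q_n}\to m_{Q_*},\qquad
  \wh m-m_{Q_n}=\ol.
  \label{eq:claim}
\end{equation}

Suppose that this holds, and apply Lemma~\ref{lem:quadratic} to $Q_*$. Eventually
$\wh m$ and $m_{Q_n}$ lie in $U$. Take $\G_1\in\graphs_0$ and
$\G_2\in\graphs\setminus\graphs_0$. If $\G_2\notin\I(P)$, then
\begin{equation*}
  S(\G_1\mid\D)-S(\G_2\mid\D)\geqslant\gamma-\lambda_n|h(\G_1)-h(\G_2)|,
\end{equation*}
which is eventually positive. If $\G_2\in\I(P)$, then $h(\G_2)>h(\G_1)$, and
Lemma~\ref{lem:quadratic}(ii) with $Q=Q_n$ gives
\begin{equation*}
  S(\G_1\mid\D)-S(\G_2\mid\D)\geqslant
  \lambda_n\left(h(\G_2)-h(\G_1)\right)-K\|\wh m-m_{Q_n}\|^2.
\end{equation*}
The last term is $o(\lambda_n)$, so this too is eventually positive. As $\graphs$
is finite, eventually every maximiser lies in $\graphs_0$. It remains to prove
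\eqref{eq:claim}.

\emph{Part (i):} Let $B$ be the support of $\varphi\in\Phi$. The estimate
$\wh m(\varphi)$ is a function of the sample means of $\ind[X_O=o]$,
$\ind[X_O=o,Z_B=1]$ and $\varphi\,\ind[X_O=o,Z_B=1]$. By (R2) this function is
smooth near their expectations, where its value is
\begin{equation*}
  \sum_o\Prob(X_O=o)\E[\varphi\mid X_O=o,Z_B=1]=\E_P\varphi.
\end{equation*}
So \eqref{eq:rate} gives \eqref{eq:claim} with $Q_n=Q_*=P$.

\emph{Part (ii):} For $B\in\BB$, let $f_B$ be the law of $X_B$ given $Z_B=1$. By
\eqref{eq:sep} and \eqref{eq:rate},
\begin{equation}
  f_B(x_B)\propto p(x_B)\prod_{i\in B}\pi_i(x_i)>0,\qquad\wh f_B-f_B=\ol.
  \label{eq:tilt}
\end{equation}
Let $w=(w_i)_{i\in\Delta}$ consist of strictly positive vectors $w_i\in V_i$. Then
$r_i=w_i\pi_i/\E[w_i(X_i)\pi_i(X_i)]$ satisfies
$\E[r_i(X_i)\mid X_{\Delta\setminus i}]=1$. The proof of
Proposition~\ref{prop:surrogate}(i) shows that $p(x_\Delta)\prod_ir_i(x_i)$ sums
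to one. Together with the conditional laws of Lemma~\ref{lem:gauss}, it defines a
surrogate $Q_w$. By Proposition~\ref{prop:surrogate}(i) and \eqref{eq:tilt},
\begin{equation}
  q_w(x_B)\propto f_B(x_B)\prod_{i\in B}w_i(x_i)\qquad\text{for all }B\in\BB.
  \label{eq:qw}
\end{equation}

Write Step 4 as $\wh m=\Psi(\wh f,\wh w,\wh\mu,\wh\Sigma)$. Comparing
\eqref{eq:moments} with \eqref{eq:qw} shows that
\begin{equation*}
  m_{Q_w}=\Psi(f,w,\wt\mu,\wt\Sigma).
\end{equation*}
With the vectors of Lemma~\ref{lem:weights}, put $Q_*=Q_{w^*}$ and
$Q_n=Q_{\bar w}$. The latter is eventually defined because
$\bar w\to w^*\geqslant1$. Proposition~\ref{prop:surrogate}(ii) gives the first
statement in \eqref{eq:claim}.

The map $\Psi$ is rational, and its denominators are positive at
$(f,w^*,\wt\mu,\wt\Sigma)$. It is therefore Lipschitz near that point, which
gives $m_{Q_n}\to m_{Q_*}$. By \eqref{eq:tilt} and Lemmas~\ref{lem:weights}
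and~\ref{lem:gauss}, it also gives
\begin{equation*}
  \wh m-m_{Q_n}=\Psi(\wh f,\wh w,\wh\mu,\wh\Sigma)
    -\Psi(f,\bar w,\wt\mu,\wt\Sigma)=\ol.
\end{equation*}

\emph{Part (iii):} The arguments above, and the lemmas that they use, hold in the
almost sure mode when $n\lambda_n/\log\log n\to\infty$.

\emph{Converse:} Take two binary variables, all three DAGs, and complete data.
The all-ones vector lies in the kernel of $\wh M_i$, so it solves \eqref{eq:qp}.
Both estimates $\wh m$ are then the sample means. Adding the arc changes the score
by $\wh I-\lambda_n$, where $\wh I$ is the empirical mutual information.

Suppose that $n\lambda_n$ is bounded along a subsequence, and let the variables be
independent. Then $2n\wh I$ converges in law to $\chi^2_1$ \cite{wilks}, so along
the subsequence the arc is selected with probability bounded away from zero.
Suppose instead that $\lambda_n\geqslant c>0$ along a subsequence, and let the
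mutual information lie in $(0,c)$. Then along the subsequence the arc is omitted
with probability tending to one.
\end{proof}

The BIC penalty satisfies the condition in part (iii). This gives the following
statement in terms of the true DAG. The hypothesis of its second part is the
identifiability assumption of \cite{balov,bs}.

\begin{corollary}[cf.\ Corollary 2 in \cite{bs}]
\label{cor:bic}
Assume (R1) and either (R2) or (R3). Let $\wh\G$ maximise the corresponding CNAL
score with the BIC penalty. Then, almost surely, for all large $n$:
\begin{enumerate}
  \item $[\wh\G]=[\Gz]$, if $P$ is faithful to $\Gz$;
  \item $\wh\G=\Gz$, if every DAG in $\I(P)$ contains all the arcs of $\Gz$.
\end{enumerate}
\end{corollary}

\section{Comparison with Node-Average Likelihood and Structural EM}
\label{sec:comparison}

We compare the methods through two exact examples. The first shows that
Theorem~\ref{thm:main}(ii) cannot be obtained from NAL by a better choice of
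penalty, even when the proportion of missing values is arbitrarily small.

\begin{proposition}
\label{prop:nal}
Let $P$ be a GBN faithful to a DAG $\Gz$ in which $X_1$ has two non-adjacent
parents, and let $\graphs$ contain all DAGs. Suppose that only $X_1$ can be
missing, with $\Prob(Z_1=1\mid\X)=\exp(-tX_1^2/2)$ for some $t>0$. For every $h$
and every $\lambda_n\to0$, the probability that a DAG in $[\Gz]$ maximises the
penalised NAL tends to zero.
\end{proposition}

The second example concerns methods that ignore the mechanism. It uses the MAR
counterpart of a non-ignorable model, a construction studied by Molenberghs et
al.\ \cite{molenberghs}.

\begin{proposition}
\label{prop:mar}
Consider three binary variables, all DAGs, and $h=|\Theta|$. There are two BNs,
one with a mechanism satisfying (R3) and one with a MAR mechanism satisfying
(R2), that give the same law to the observed data and have disjoint sets
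$\graphs_0$.
\end{proposition}

Hence every procedure that is consistent under all MAR mechanisms satisfying (R2)
is inconsistent under some self-masking mechanism. In particular, a score that
ignores the mechanism, such as the observed-data BIC optimised by Structural EM,
cannot be valid in both settings. The proposition also explains why
Theorem~\ref{thm:main} uses two estimates: no single procedure can cover both
(R2) with $O\neq\varnothing$ and (R3).

\section{Conclusions}

NAL needs MCAR data and a penalty of larger order than $n^{-1/2}$. Neither
requirement is inherent in decomposable likelihood scores for CGBNs. We have shown
that:
\begin{itemize}
  \item estimating each moment once gives score equivalence and restores the whole
    range of complete-data penalties, BIC included;
  \item calibrating the moments extends consistency to unknown self-masking of all
    variables, combined with any MCAR mask that leaves the required sets
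    observable;
  \item the distribution need not be identifiable, because it is enough to
    approach the set of its surrogates.
\end{itemize}

These results are asymptotic, hold for a fixed distribution, and concern exact
maximisers of the score. We have not studied performance in finite samples. For
networks with both types of node, the calibration conditions on all of $C$, so
its cost is exponential in $|C|$. Whether this conditioning, and the blanket
requirement in (R3), can be removed is left open.

\appendix

\section{Proofs of Auxiliary Results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
(i) By the tower property, $\E_P[r_i(X_i)\mid X_A]=1$ for every
$A\subseteq\Delta\setminus i$. Equivalently,
$\sum_{x_i}p(x_A,x_i)r_i(x_i)=p(x_A)$. Summing
$p(x_\Delta)\prod_ir_i(x_i)$ over the variables outside $B$, one at a time, gives
$p(x_B)\prod_{i\in B}r_i(x_i)$. For $B=\varnothing$ this shows that the total mass
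is one.

(ii) Fix $\G\in\graphs$ and a topological order in which $\Delta$ comes first. By
\eqref{eq:markov}, a CG distribution lies in $\M(\G)$ if and only if the law of
each node given its predecessors depends only on its parents. We check that, for
each node, this holds under $Q$ exactly when it holds under $P$.

For a discrete node, the condition has the form
$X_{A_1}\indep X_{A_2}\mid X_{A_3}$ with disjoint $A_1,A_2,A_3\subseteq\Delta$,
that is,
\begin{equation*}
  p(x_{A_1\cup A_2\cup A_3})\,p(x_{A_3})=p(x_{A_1\cup A_3})\,p(x_{A_2\cup A_3}).
\end{equation*}
By (i), replacing $p$ with $q$ multiplies both sides by the same positive factor.

Under both distributions, each isolated node is independent of all other
continuous nodes given $X_\Delta$. The joint law of the non-isolated nodes given
$X_\Delta$ is the same under both. So a non-isolated continuous node has the same
law given its predecessors under $P$ and $Q$.

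An isolated node $u$, given its predecessors, is Gaussian with natural parameter
$\eta_u(x_C)$. This law depends only on the parents if and only if $\eta_u(x_C)$
depends only on the discrete parents. Adding a constant vector does not affect
that property.

(iii) This follows from \eqref{eq:kl}, since $\I(Q)=\I(P)\neq\varnothing$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
By \eqref{eq:kl}, each difference in (i) is positive at $m=m_{Q_*}$. There are
finitely many of them, and they are continuous on the open set of regular vectors.
So (i) holds for some $\gamma>0$ on a small closed ball $U$ of regular vectors.

Let $K$ bound the operator norms of the Hessians of all $\ell(\G;\cdot)$ on $U$.
For $\G\in\I(Q)$, the function $\log q$ lies in the span of $\Phi$, and we put
\begin{equation*}
  F_\G(m)=\ell(\G;m)-m(\log q).
\end{equation*}
We have $F_\G\geqslant0$ by \eqref{eq:ell}, and $F_\G(m_Q)=0$ by \eqref{eq:kl}. As
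$F_\G$ is smooth near $m_Q$, its gradient vanishes there. The term $m(\log q)$ is
linear in $m$, so $F_\G$ has the same Hessian as $\ell(\G;\cdot)$. Taylor's
theorem on the convex set $U$ gives
\begin{equation*}
  0\leqslant F_\G(m)\leqslant\tfrac12K\|m-m_Q\|^2.
\end{equation*}
Finally, $m(\log q)$ does not depend on $\G$, so
$\ell(\G_1;m)-\ell(\G_2;m)=F_{\G_1}(m)-F_{\G_2}(m)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $M_i$ be the map \eqref{eq:M} with $f$ in place of $\wh f$. By
\eqref{eq:tilt}, $\wh M_i-M_i=\ol$.

We first show that $\ker M_i=V_i$. Given $w$, put $r=w\pi_i$ and
$e_B(x_{B\setminus i})=\E[r(X_i)\mid X_{B\setminus i}=x_{B\setminus i}]$. By
\eqref{eq:tilt}, there is a constant $k_B>0$ with
\begin{equation*}
  \sum_{x_i}f_B(x_B)w(x_i)
  =k_B\,f_{B\setminus i}(x_{B\setminus i})\,e_B(x_{B\setminus i}).
\end{equation*}
The entries of $M_iw$ that belong to $B$ are therefore
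$k_Bf_{B\setminus i}\,(e_B-\bar e_B)$, where $\bar e_B$ is the mean of $e_B$ under
$f_{B\setminus i}$. So $M_iw=0$ if and only if $e_B$ is constant for every
$B\in\BB$ containing $i$. The tower property gives $V_i\subseteq\ker M_i$.

For the reverse inclusion, let $M_iw=0$. If $L_i\geqslant3$, let $B$ consist of
$i$ and its blanket. Then $B\in\BB$ by (R3), and
$\E[r(X_i)\mid X_{\Delta\setminus i}]=e_B$ is constant.

If $L_i=2$ and $r$ is constant, there is nothing to prove. If $L_i=2$ and $r$ is
not constant, a constant $e_B$ means that $X_i\indep X_{B\setminus i}$. Taking for
$B$ the family of $i$ in $\Gz$ shows that the factor of $i$ in \eqref{eq:fact} is
$p(x_i)$. Taking the family of a discrete child of $i$ shows that the factor of
that child does not depend on $x_i$. Thus $X_i\indep X_{\Delta\setminus i}$, and
again $w\in V_i$.

We now drop the index $i$. The closed convex set $\{w\geqslant1:Mw=0\}$ contains
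$1/\pi$, so it has a unique element $w^*$ of least norm. We have
$\wh Mw^*=(\wh M-M)w^*=\ol$. Comparing the objective in \eqref{eq:qp} at $\wh w$
and at $w^*$ gives
\begin{equation}
  0\leqslant\|\wh M\wh w\|^2\leqslant
  o(\lambda_n)+\lambda_n\left(\|w^*\|^2-\|\wh w\|^2\right).
  \label{eq:basic}
\end{equation}
It follows that $\|\wh w\|^2\leqslant\|w^*\|^2+o(1)$ and $\wh M\wh w\to0$. Hence
$M\wh w\to0$.

By compactness and the uniqueness of $w^*$, for each $\epsilon>0$ there is an
$\epsilon'>0$ such that the conditions $w\geqslant1$,
$\|w\|^2\leqslant\|w^*\|^2+\epsilon'$ and $\|Mw\|\leqslant\epsilon'$ imply
$\|w-w^*\|\leqslant\epsilon$. Thus $\wh w\to w^*$.

Substituting this limit in \eqref{eq:basic} gives $\wh M\wh w=\ol$, and so
$M\wh w=\ol$. Let $\bar w$ be the orthogonal projection of $\wh w$ on $\ker M$.
The fixed linear map $M$ is injective on $(\ker M)^\perp$, and therefore
$\wh w-\bar w=\ol$. In particular $\bar w\to w^*$.
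\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Fix one fit, and let $\theta_0$ be its claimed limit. By (R3) and the positivity
of Gaussian densities, a pair of records is used with positive probability. Let
$z$ be $(x,x',y)$ in case (a) and $(x,x')$ in case (b). Let $g$ be the density of
$z$ given that the pair is used, and let $z^\dagger$ be $z$ with $x$ and $x'$
exchanged. Clearly $T(z^\dagger)=-T(z)$. We claim that
\begin{equation}
  g(z^\dagger)=g(z)\,e^{-\theta_0^TT(z)}.
  \label{eq:swap}
\end{equation}

Write $\phi_j$ for Gaussian densities given $X_C=j$. In case (a), \eqref{eq:sep}
gives
\begin{equation*}
  g(z)\propto
  \left[\phi_j(x)\pi_u(x)\,\phi_j(x')\pi_u(x')\,\pi_v(y)\right]\phi_j(y\mid x),
\end{equation*}
and the bracket is symmetric in $x$ and $x'$. The density $\phi_j(y\mid x)$ has
mean $\alpha+\beta x$ and variance $s^2=\sigma_v^2(1-\rho_{uv}^2)$, where
$\alpha=\alpha_{v|u}$, $\beta=\beta_{v|u}$ and $\beta/s^2=\kappa_{uv}$. Hence
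\begin{equation*}
  \log\frac{\phi_j(y\mid x)}{\phi_j(y\mid x')}
  =\kappa_{uv}(x-x')\left(y-\alpha-\tfrac12\beta(x+x')\right)=\theta_0^TT(z).
\end{equation*}
In case (b), $g(z)\propto\pi_u(x)\pi_u(x')\,\phi_j(x)\phi_0(x')$, and
\begin{equation*}
  \log\frac{\phi_j(x)\phi_0(x')}{\phi_j(x')\phi_0(x)}
  =\left(\eta_u(j)-\eta_u(0)\right)^TT(z).
\end{equation*}
This proves \eqref{eq:swap}.

In both cases $g$ is bounded by a multiple of a Gaussian density, so $T$ has all
its moments. The change of variables $z\mapsto z^\dagger$ and \eqref{eq:swap} give
\begin{equation*}
  \int\frac{T}{1+e^{\theta_0^TT}}\,g
  =-\int\frac{Te^{-\theta_0^TT}}{1+e^{-\theta_0^TT}}\,g
  =-\int\frac{T}{1+e^{\theta_0^TT}}\,g,
\end{equation*}
so this integral is zero.

The rest is the standard argument for convex criteria \cite{hjort}. Put $T=0$ on
the unused pairs, which does not change the fit. Let $J(\theta)$ be the average of
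$\log(1+e^{-\theta^TT})$ over all pairs. Its gradient $d_n$ at $\theta_0$ is the
average of $-T/(1+e^{\theta_0^TT})$, which has mean zero. So $d_n=\ol$ by
\eqref{eq:rate}.

On the ball $\|\theta-\theta_0\|\leqslant1$, the Hessian of $J$ is at least the
average of $\frac14e^{-(\|\theta_0\|+1)\|T\|}TT^T$. The expectation of this matrix
is positive definite, because the coordinates of $T$ are linearly independent
polynomials in $z$ and $z$ has a density. So there is a $c>0$ such that,
eventually, the Hessian is at least $c$ times the identity on the ball, and there
\begin{equation*}
  J(\theta)-J(\theta_0)\geqslant
  -\|d_n\|\,\|\theta-\theta_0\|+\tfrac12c\,\|\theta-\theta_0\|^2.
\end{equation*}
Eventually $2\|d_n\|/c<1$ as well. Then $J(\theta)>J(\theta_0)$ whenever
$2\|d_n\|/c<\|\theta-\theta_0\|\leqslant1$, and by convexity also outside the
ball. Hence $J$ has a unique minimiser, and it lies within $2\|d_n\|/c=\ol$ of
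$\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By Lemma~\ref{lem:swap}, $\wh\kappa_{uv}(j)-\kappa_{uv}(j)=\ol$. Since
$\lambda_n\to0$, eventually $\wh\kappa_{uv}(j)^2>\lambda_n$ holds exactly for
those $(u,v,j)$ with $\kappa_{uv}(j)\neq0$.

Suppose that $u$ is not isolated. Eventually Step 3 uses \eqref{eq:eta1}, with a
pair $(v,j_*)$ for which $\kappa_{uv}(j_*)\neq0$. For each of the finitely many
such pairs, $\wh\eta_u(j)$ is a function of the fits. This function is smooth near
their limits, because there $\kappa_{uv}\neq0$,
$1-\beta_{u|v}\beta_{v|u}=1-\rho_{uv}^2>0$ and $\sigma_u^2>0$. By
\eqref{eq:anchor}, its value at the limits is $\eta_u(j)$. So
$\wh\eta_u(j)=\wt\eta_u(j)+\ol$ with $\wt\eta_u(j)=\eta_u(j)$.

Suppose that $u$ is isolated. Eventually Step 3 uses \eqref{eq:eta2}, which is
Lipschitz in the fits. With $\delta_u(j)=\eta_u(j)-\eta_u(0)$, we obtain
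$\wh\eta_u(j)=\wt\eta_u(j)+\ol$ for
\begin{equation*}
  \wt\eta_u(j)=\delta_u(j)+\Bigl(0,\;1-\min_{j'}\delta_{u,2}(j')\Bigr).
\end{equation*}
The second coordinate of $\wt\eta_u(j)$ is at least $1$, and
$\wt\eta_u(j)-\eta_u(j)$ does not depend on $j$.

Let $N(\wt\mu(j),\wt\Sigma(j))$ have marginal natural parameters $\wt\eta_u(j)$
and the true correlation matrix. It is non-singular and satisfies
Definition~\ref{def:surrogate}(ii). Its means and variances are smooth functions
of the $\wt\eta_u(j)$, so they are estimated with error $\ol$.

Moreover, $\wt\Sigma_{uv}=\wt\sigma_u\wt\sigma_v\,
\psi(\kappa_{uv}\wt\sigma_u\wt\sigma_v)$ for $u\neq v$. If neither node is
isolated this is \eqref{eq:cov}, and otherwise both sides are zero. As $\psi$ is
smooth, the covariances are also estimated with error $\ol$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
By Theorem~\ref{thm:main}(iii), it suffices to determine $\graphs_0$. Adding an
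arc strictly increases $|\Theta|$, which proves (ii).

For (i) we use a theorem of Chickering \cite[Theorem~4]{chickering}. If every
d-separation of a DAG $\mathcal{H}'$ holds in a DAG $\mathcal{H}$, then
$\mathcal{H}$ can be turned into $\mathcal{H}'$, through DAGs, by arc additions
and reversals of covered arcs. An arc $i\to k$ is covered if
$\Pa(k)=\Pa(i)\cup\{i\}$. Reversing it preserves the equivalence class, and hence
the skeleton and the v-structures. We have to make sure that the sequence stays
admissible.

Let $\G\in\I(P)$. By faithfulness, every d-separation of $\G$ holds in $\Gz$. Form
$\G^+$ and $\Gz^+$ by adding two non-adjacent root nodes $R_1,R_2$ as parents of
every node in $\Delta$.

We show that every d-separation of $\G^+$ holds in $\Gz^+$. This is a statement
about graphs, so we may ignore the types of the nodes and take a non-singular
Gaussian density faithful to $\Gz^+$, which exists \cite{spirtes}. It has the form
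\begin{equation*}
  g(r_1)\,g(r_2)\,g(x_\Delta\mid r_1,r_2)\,g(x_\Gamma\mid x_\Delta).
\end{equation*}
For fixed $(r_1,r_2)$, the product of the last two factors is Markov to $\Gz$, and
so it factorises according to $\G$. In an order with $\Delta$ first, the factors
of the nodes in $\Gamma$ are determined by $g(x_\Gamma\mid x_\Delta)$, so they do
not involve $(r_1,r_2)$. Thus $g$ factorises according to $\G^+$, and its
faithfulness to $\Gz^+$ gives the assertion.

Now take Chickering's sequence from $\Gz^+$ to $\G^+$. The skeleton only grows, so
$R_1$ and $R_2$ are never adjacent to each other or to a node in $\Gamma$. A
v-structure whose two parents are non-adjacent in $\G^+$ survives every later
step. Hence $R_1\to i\leftarrow R_2$ is present throughout, for each $i\in\Delta$.
An arc $u\to i$ with $u\in\Gamma$ would create the v-structure
$u\to i\leftarrow R_1$, which is absent from $\G^+$. So no such arc occurs.

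Deleting $R_1$ and $R_2$ leaves a sequence of admissible DAGs from $\Gz$ to $\G$.
Each step adds an arc, or reverses a covered arc between two nodes of the same
type. In a reversal, suppose that the common parents of the two nodes have $a$
discrete configurations and include $b$ continuous nodes. The two nodes together
have $a(L_iL_k-1)$ parameters if they are discrete, and $a(2b+5)$ if they are
continuous, for either direction of the arc. Therefore $h(\G)\geqslant h(\Gz)$,
with equality if and only if no arc is added, that is, if and only if
$\G\in[\Gz]$. Together with \eqref{eq:markov}, this gives
$\graphs_0=[\Gz]\cap\graphs$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nal}]
A family that does not contain node $1$ is always observed. A family $F$ that
contains it has, when observed, the Gaussian law proportional to
$p(x_F)e^{-tx_1^2/2}$. If $X_1$ is a parent in $F$, the conditional law of the
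child is unchanged. If $X_1$ is the child, its residual variance
$s_\G^2=\VAR(X_1\mid X_{\Pa(1)})$ becomes $s_\G^2/(1+ts_\G^2)$. By
\eqref{eq:closed} and the law of large numbers, the penalised NAL of $\G$
converges almost surely to
\begin{equation*}
  \ell(\G;m_P)+\tfrac12\log\left(1+ts_\G^2\right).
\end{equation*}

Equivalent DAGs have the same v-structures, so $X_1$ has a parent in every
$\G\in[\Gz]$. By faithfulness it is correlated with that parent, and so
$s_\G^2<\VAR(X_1)$. A complete DAG with root $X_1$ has the same value of
$\ell(\cdot\,;m_P)$, by \eqref{eq:kl}, and has $s_\G^2=\VAR(X_1)$. Its limit is
thus strictly larger than that of every DAG in $[\Gz]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mar}]
Under $P$, let $X_1$ be uniform. Given $X_1$, let $X_2$ and $X_3$ be independent,
each equal to $X_1$ with probability $3/4$. Then $P$ is faithful to the DAG $\Gz$
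given by $X_2\leftarrow X_1\to X_3$, so its set $\graphs_0$ is $[\Gz]$. Let only
$X_1$ be masked, with $\pi_1(0)=1/2$ and $\pi_1(1)=1$. Then (R3) holds with $\BB$
equal to all subsets.

The function $\tau(x_2,x_3)=\E[\pi_1(X_1)\mid x_2,x_3]$ equals $11/20$, $15/20$
and $19/20$ when $x_2+x_3$ is $0$, $1$ and $2$. Define
\begin{equation*}
  q(x)=\frac{p(x)\,\pi_1(x_1)}{\tau(x_2,x_3)}.
\end{equation*}
This is a positive distribution with $q(x_2,x_3)=p(x_2,x_3)$. Under $Q$, let $X_1$
be observed with probability $\tau(X_2,X_3)$. This mechanism is MAR and satisfies
(R2) with $O=\{2,3\}$.

In both models a complete record $x$ has probability $p(x)\pi_1(x_1)$, and an
incomplete record $(x_2,x_3)$ has probability $p(x_2,x_3)(1-\tau(x_2,x_3))$.
However, under $Q$ the odds ratio of $X_2$ and $X_3$ given $X_1$ is
$15^2/(11\cdot19)\neq1$. So no DAG in $[\Gz]$ belongs to $\I(Q)$.
\end{proof}

\end{document}
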